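# A RANDOMIZED ITERATIVE METHOD FOR COMMON FIXED POINTS IN $L^1$ SPACES, AND THE COMPLEXITY OF COMMON FIXED POINT PROBLEMS IN $\ell_p^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** $W$-mappings reduce a family of fixed point problems or variational inclusions to a single problem, but the reduction needs a strictly convex norm. We show that in $L^1$ strict convexity can be replaced by independent random step sizes on different parts of the measure space. For countably many nonexpansive self-mappings with a common fixed point, commuting or not, the resulting iteration converges almost surely to such a point. Convergence is in norm in separable $L^1$ when one mapping is compact. In $\ell_1$ it is coordinatewise, needs no compactness, and comes with a dimension-free bound on the Euclidean residuals. In $c_0$, no method based on evaluations converges to a common fixed point for every pair that has one.

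We also consider $N\ge2$ $\ell_p$-nonexpansive self-mappings of $[0,1]^d$, $d\ge2$, with a common fixed point. For fixed $N,d,p$ and up to a logarithmic factor, the number of evaluations that randomized algorithms need to reach residual $\varepsilon$ has order $1$ for $1<p<\infty$, $\varepsilon^{-1}$ for $p=1$, and $\varepsilon^{-(d-1)}$ for $p=\infty$. For $p=1$ we give a deterministic algorithm that is polynomial in $N$, $d$ and $1/\varepsilon$.

**Key words.** Common fixed point, Variational inclusion, $W$-mapping, Strict convexity, Supermartingale, Oracle complexity.

**AMS Subject Classifications:** 47H09; 47H10; 47J25; 68Q25.

## 1. Introduction

Let $X$ be a real Banach space and $C$ a nonempty closed convex subset of $X$. A mapping $T:C\to C$ is nonexpansive if it is $1$-Lipschitz, and $F(T)$ denotes its fixed point set. For nonexpansive mappings $T_i:C\to C$, we consider the problem
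$$\text{find } x\in\Omega:=\bigcap_iF(T_i).\tag{1.1}$$
A point $x$ with $\|x-T_ix\|\le\varepsilon$ for all $i$ is called an *$\varepsilon$-solution*.

Problem (1.1) contains the family of variational inclusions
$$0\in A_ix+M_ix,\qquad i=1,\dots,N,\tag{1.2}$$
where $M_i$ is $m$-accretive and $I-\lambda_iA_i$ is nonexpansive on $X$ for some $\lambda_i>0$. One takes
$$T_i=(I+\lambda_iM_i)^{-1}(I-\lambda_iA_i).\tag{1.3}$$
In Hilbert spaces it also contains monotone equilibrium problems, through their resolvents [7].

The usual approach is to merge the family into one mapping. This may be a convex combination [4] or the $W$-mapping [2]
$$U_0=I,\qquad U_i=t_iT_iU_{i-1}+(1-t_i)I,\qquad W=U_N,\qquad 0<t_i<1.\tag{1.4}$$
Dong and He [10] combined (1.3) and (1.4) with a viscosity step in a Hilbert space. Their scheme selects a distinguished common solution, for instance the one nearest to a given point. The argument rests on the identity $F(W)=\Omega$ [10, Lemma 2.11], whose proof uses strict convexity. For arbitrary norms, Ishikawa [15] and Suzuki [19] obtained convergence for *commuting* mappings on compact convex sets.

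These results leave out noncommuting families in $L^1$, although $L^1$ is the natural space for order preserving mappings that conserve mass [9]. Proposition 2.1 shows that the difficulty is real. In every space that is not strictly convex, $\Omega$ can consist of two points, and both $W$-mapping schemes and Fejér monotone sequences can be trapped away from it.

Recently, the problem with one mapping on $[0,1]^d$ has turned out to be easy in every $\ell_p$ norm. The number of evaluations needed is polynomial in $d$ and $\log(1/\varepsilon)$ for $1\le p\le\infty$ [6, 14], and polynomial-time algorithms have been announced for $1\le p<\infty$ [5, 18]. For $p=1$ and $p=\infty$, these results cannot be carried over to families by (1.4).

In this paper we study the iteration
$$x_{n+1}=x_n+\xi_n\cdot(T_{i_n}x_n-x_n)\tag{1.5}$$
in $L^1$. The index $i_n$ is random, and the step size $\xi_n$ is a random *function* with values in $\{0,\frac12,1\}$. The distance to each solution is then a nonnegative supermartingale, so it has finite quadratic variation. This variation supplies the term that strict convexity supplies in the classical proofs.

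Assuming $\Omega\ne\emptyset$, Theorem 3.1 gives almost sure convergence to a point of $\Omega$. Convergence is in norm in separable $L^1$ if one mapping is compact, and coordinatewise in $\ell_1$ in general. Theorem 3.3 shows that no method has even the second property in $c_0$.

Theorem 3.5 determines the cost of an $\varepsilon$-solution for $N\ge2$ nonexpansive self-mappings of $[0,1]^d$ with $\Omega\neq\emptyset$, where $d\ge2$ and $\varepsilon\le1/6$. For randomized algorithms, the number of evaluations obeys the following bounds.

| norm | lower bound | upper bound |
|---|---|---|
| $\ell_p$, $1<p<\infty$ | | $O_p(Nd^2\log(Nd/\varepsilon))$ |
| $\ell_1$ | $1/(8\varepsilon)-1$ | $O(Nd^5\varepsilon^{-1}\log(d/\varepsilon))$ |
| $\ell_\infty$ | $\frac12(\lfloor1/(6\varepsilon)\rfloor+1)^{d-1}-1$ | $O(Nd\lceil1/\varepsilon\rceil^{d-1}\log(1/\varepsilon))$ |

The first row follows easily from [14] and is included for comparison. Finally, Theorem 3.6 treats the selection of a nearest common solution in $\ell_1^d$. Allowing residual $\varepsilon$, it can be solved within a factor $2$ in time polynomial in $N,d,1/\varepsilon$. Under the Unique Games Conjecture, any smaller constant factor is NP-hard.

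Several ideas come from earlier work. Progress through variance, without drift, is the mechanism of Papadimitriou's random walk for 2-SAT [17]. Random block updates and stochastic Fejér monotonicity were developed in Hilbert spaces by Combettes and Pesquet [8]. Feder [11] showed that the fixed points of a nonexpansive mapping of the *Boolean* cube are closed under medians and have an efficiently computable 2-SAT description. Vertex cover and the factor $2$ also occur in his work on stable matchings. Theorems 3.4 and 3.6 are continuous, approximate counterparts of his results, and Lemma 2.6 quantifies an argument of Baker and Pixley [3].

## 2. Preliminaries

We begin with the obstruction to the classical schemes.

**Proposition 2.1.** *If $X$ is not strictly convex, there are nonexpansive $T_1,T_2:X\to X$ with exactly two common fixed points, and a closed linear subspace $Y$ with $\operatorname{dist}(Y,\Omega)=1$, such that:*

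1. *$T_1Y\cup T_2Y\subset Y$, and every $W$-mapping (1.4) has a fixed point in $Y$;*
2. *every $x$ with $\|x-q\|\le\|q\|$ for all $q\in\Omega$ lies in $Y$.*

*Proof.* Choose $e$ and $v\ne0$ with $\|e+sv\|=1$ for $|s|\le1$. Let $e^*$ be a functional of norm one with $e^*(e)=1$. Then $e^*(v)=0$. Writing $t=e^*(x)$, put
$$T_1x=te,\qquad T_2x=te+(1-|t|)v.$$
These mappings are nonexpansive because $\|ae+bv\|=|a|$ whenever $|b|\le|a|$. Clearly $\Omega=\{e,-e\}$.

Both mappings send $Y=\ker e^*$ into the segment $[0,v]\subset Y$. Hence $W$ maps this segment into itself and has a fixed point there. Finally, $\|x\pm e\|\le1$ forces $e^*(x)=0$. □

Thus a scheme started at $0$ stays away from $\Omega$ if it only forms linear combinations of earlier points and their images, or if it is Fejér monotone.

We now fix the setting of (1.5). Let $(S,\Sigma,\mu)$ be a $\sigma$-finite measure space. Let $\mathcal P_0=\{S\},\mathcal P_1,\mathcal P_2,\dots$ be successively finer countable partitions which together generate $\Sigma$. Let $H$ be a separable real Hilbert space with norm $|\cdot|$, the main case being $H=\mathbb R$. The space $X=L^1(\mu;H)$ is separable. We take a nonempty set of the form
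$$C=\{x\in X:\ x(s)\in C_s\text{ a.e.}\},\qquad C_s\subset H\text{ closed and convex}.\tag{2.1}$$
Examples are $X$ itself and, for $H=\mathbb R$, the positive cone and the order intervals.

**Definition 2.2.** Let $\{T_i\}$ be a finite or countable family of self-mappings of $C$. Let $(w_i)$ and $(\pi_k)_{k\ge0}$ be probability vectors with all $w_i>0$, and let $x_1\in C$. At step $n$, make the following choices independently of each other and of the past.

- Draw $i_n$ with law $w$ and $k_n$ with law $\pi$.
- For each $E\in\mathcal P_{k_n}$, draw $\theta_E$ uniformly from $\{0,\frac12,1\}$.

Define $x_{n+1}\in C$ by (1.5) with $\xi_n=\sum_E\theta_E1_E$.

**Lemma 2.3.** (Doob) *A nonnegative supermartingale $\{D_n\}$ with constant $D_1$ converges almost surely to a finite limit, and $\mathbb P(\sup_nD_n>L)\le D_1/L$ for $L>0$.*

Suppose that the $T_i$ are nonexpansive, and fix $x^*\in\Omega$. For $x\in C$, an index $i$ and $E\in\Sigma$, write
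$$a_E=\int_E|x-x^*|\,d\mu,\qquad b_E=\int_E|T_ix-x^*|\,d\mu,\qquad m_E=\int_E\Big|\frac{x+T_ix}2-x^*\Big|\,d\mu.$$
We shall use the nonnegative quantities
$$\alpha_i(x)=a_S-b_S,\qquad\beta_i(x)=a_S+b_S-2m_S,\qquad V_{i,k}(x)=\sum_{E\in\mathcal P_k}\big[(a_E-m_E)^2+(b_E-m_E)^2\big].$$

**Lemma 2.4.** *Conditionally on $x_n=x$, $i_n=i$ and $k_n=k$, the variable $D=\|x_{n+1}-x^*\|$ satisfies*
$$D\le2\|x-x^*\|,\qquad\mathbb ED=\|x-x^*\|-\tfrac12\alpha_i(x)-\tfrac16\beta_i(x),\qquad\operatorname{Var}D\ge\tfrac19V_{i,k}(x).$$

*Proof.* $D$ is a sum over $E\in\mathcal P_k$ of independent variables, each taking the values $a_E,m_E,b_E$ with probability $\frac13$. Since $m_E\le(a_E+b_E)/2$, we have $D\le a_S+b_S\le2a_S$. The mean is $(a_S+m_S+b_S)/3$, which is the stated expression. The summand for $E$ has variance $\frac19[(a_E-m_E)^2+(b_E-m_E)^2+(a_E-b_E)^2]$. □

When $S$ is countable and $\mu$ is counting measure, we write $X=\ell_1(S;H)$ and $\|v\|_2^2=\sum_j|v(j)|^2$.

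**Lemma 2.5.** *Let $\{u_n\}$ be bounded in $\ell_1(S;H)$. Suppose $u_n(j)\rightharpoonup z(j)$ and $|u_n(j)-z(j)|\to\rho_j$ for every $j$. Then $z\in\ell_1(S;H)$, and for every $y\in\ell_1(S;H)$,*
$$\|u_n-y\|-\|u_n-z\|\to\Psi(y):=\sum_j\Big(\sqrt{\rho_j^2+|z(j)-y(j)|^2}-\rho_j\Big).$$
*Moreover, $\Psi(y)>0$ unless $y=z$.*

*Proof.* Fatou's lemma gives $z\in\ell_1(S;H)$. Expanding the square shows that $|u_n(j)-y(j)|^2\to\rho_j^2+|z(j)-y(j)|^2$. The $j$th term of the difference is bounded in modulus by $|z(j)-y(j)|$, so dominated convergence applies. □

The remaining lemmas concern the cube $K=[0,1]^d$. A *box* is a product of closed subintervals of $[0,1]$. In the next two lemmas the norm is that of $\ell_1^d$, $T:K\to K$ is nonexpansive, and $r(x)=\|x-Tx\|$.

**Lemma 2.6.** *Let $B_1,\dots,B_n$, $n\ge2$, be boxes. If every two of them share a point with $r\le\tau$, then all of them share a point with $r\le3n^3\tau$.*

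*Proof.* Let $z$ be the coordinatewise median of $z_1,z_2,z_3\in K$. Checking each coordinate shows that
$$\sum_l\|y-z_l\|\ge\sum_l\|z-z_l\|+\|y-z\|\qquad\text{for all }y.$$
Take $y=Tz$ and use $\|Tz-z_l\|\le\|z-z_l\|+r(z_l)$. This gives
$$r(z)\le r(z_1)+r(z_2)+r(z_3).\tag{2.2}$$
Also, a box containing two of the $z_l$ contains $z$.

We prove the bound $3(n-2)^3\tau$ for $n\ge3$ by induction. For $n=3$ it follows from (2.2). For $n\ge4$, split the boxes into three groups of nearly equal size. Any two groups together contain at most $n'=\lceil2n/3\rceil$ boxes, and $1\le n'-2\le\frac23(n-2)$. Apply the induction hypothesis to each union of two groups and take the median of the three resulting points. It lies in every box, and its residual is at most $9(\frac23)^3(n-2)^3\tau\le3(n-2)^3\tau$. □

**Lemma 2.7.** *Let $P$ be the coordinatewise projection onto a nonempty box $B$. If $\|z'-PTz'\|\le\delta$, then $z=PTz'\in B$ satisfies $r(z)\le\min_Br+2\delta$.*

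*Proof.* Since $PT$ is nonexpansive, $\|z-PTz\|\le\delta$. For $q\in B$ and any $y$ we have $\|y-q\|=\|y-Py\|+\|Py-q\|$. Therefore
$$\|Tz-PTz\|=\|Tz-q\|-\|PTz-q\|\le\big(\|z-q\|+r(q)\big)-\big(\|z-q\|-\delta\big)=r(q)+\delta.$$
The triangle inequality finishes the proof. □

In statements about running time, the mappings are assumed to be computable in polynomial time at rational points.

**Lemma 2.8.** *Let $1\le p\le\infty$, $0<\delta\le\frac12$, and let $T:K\to K$ be $\ell_p$-nonexpansive. A point with $\|x-Tx\|_p\le\delta$ can be found deterministically*

*(a) by an algorithm using $O(d^2\log(d/\delta))$ evaluations;*

*(b) by an algorithm running in time polynomial in $d$ and $1/\delta$.*

*Proof.* Put $\eta=\delta/(3d)$ and $T'=(1-\eta)T$, so that $\|T'x-Tx\|_p\le\delta/3$.

The main theorem of [14] says that, for a $\lambda$-contraction of $K$ in the $\ell_p$ norm, residual $\varepsilon$ can be reached with $O(d^2(\log\frac1\varepsilon+\log\frac1{1-\lambda}))$ evaluations. Applied to $T'$, this gives (a).

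For (b), iterate $T'$, rounding within $K$ with error at most $\eta\delta/6$ at each step. After $\lceil\eta^{-1}\log(6d/\delta)\rceil$ steps the iterate is within $\delta/3$ of the fixed point of $T'$. Its residual for $T$ is then at most $\delta$. □

**Lemma 2.9.** ([1, 12]) *Given a conjunction of clauses with at most two literals each, one can find a satisfying assignment, or decide that none exists, in linear time. If the formula is satisfiable and one literal of each variable carries a nonnegative cost, a satisfying assignment of cost at most twice the minimum can be found in polynomial time.*

## 3. Main results

**Theorem 3.1.** *Let $X=L^1(\mu;H)$ and $C$ be as in (2.1). Let $\{T_i\}$ be a finite or countable family of nonexpansive self-mappings of $C$ with $\Omega\ne\emptyset$, and let $\{x_n\}$ be generated as in Definition 2.2.*

*(i) Suppose that all $\pi_k>0$ and that one of the $T_i$ maps bounded sets to relatively compact sets. Then, almost surely, $\{x_n\}$ converges in norm to a point of $\Omega$.*

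*(ii) Suppose that $X=\ell_1(S;H)$ and that the partition into singletons is used at every step. Then, almost surely, there is $z\in\Omega$ such that $x_n(j)\rightharpoonup z(j)$ for all $j\in S$. Moreover, for $x^*\in\Omega$ and $0<\eta<1$, with probability at least $1-\eta$,*
$$\sum_{n=1}^\infty\sum_iw_i\|x_n-T_ix_n\|_2^2\le\frac{288\,\|x_1-x^*\|^2}{\eta^2}.\tag{3.1}$$

*Proof.* Fix $x^*\in\Omega$, and put $D_n=\|x_n-x^*\|$ and $R=D_1$. We may assume $R>0$. Let $\mathbb E_n$ denote expectation conditional on the choices made before step $n$.

**Step 1.** Almost surely, $\{x_n\}$ is bounded and $\lim_n\|x_n-q\|$ exists for every $q\in\Omega$.

For each fixed $q\in\Omega$, Lemma 2.4 shows that $\|x_n-q\|$ is a nonnegative supermartingale. By Lemma 2.3, almost surely the limit exists for all $q$ in a countable dense subset of $\Omega$. The functions $q\mapsto\|x_n-q\|$ are $1$-Lipschitz, so the limit then exists for all $q\in\Omega$.

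**Step 2.** For every $L>0$,
$$\mathbb E\sum_{n=1}^\infty1_{\{D_n\le L\}}\sum_{i,k}w_i\pi_k\Big(L\alpha_i(x_n)+\frac L3\beta_i(x_n)+\frac19V_{i,k}(x_n)\Big)\le4LR.\tag{3.2}$$

Let $f(t)=4Lt-t^2$ for $0\le t\le2L$, and $f(t)=4L^2$ for $t\ge2L$. This function is nonnegative, concave and nondecreasing. Hence $\mathbb E_nf(D_{n+1})\le f(D_n)$ always.

On the event $\{D_n\le L\}$ we have $D_{n+1}\le2L$. With $\Delta=D_{n+1}-D_n$, it follows that
$$f(D_{n+1})-f(D_n)=(4L-2D_n)\Delta-\Delta^2.$$
Condition also on $i_n=i$ and $k_n=k$. The mean of $\Delta$ is nonpositive, $4L-2D_n\ge2L$, and the second moment of $\Delta$ is at least its variance. By Lemma 2.4, the conditional mean of the right side is at most
$$-L\alpha_i(x_n)-\frac L3\beta_i(x_n)-\frac19V_{i,k}(x_n).$$
Average over $i$ and $k$, sum over $n$, and use $f(R)\le4LR$. This proves (3.2).

Since $\sup_nD_n<\infty$ almost surely, applying (3.2) for all integers $L$ gives, almost surely,
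$$\alpha_i(x_n)\to0,\quad\beta_i(x_n)\to0,\quad V_{i,k}(x_n)\to0\qquad\text{for all }i\text{ and all }k\text{ with }\pi_k>0.\tag{3.3}$$
In Steps 3, 4, 6 and 7 we work with a trajectory satisfying Step 1 and (3.3).

**Step 3.** In case (i), every norm cluster point $z$ of $\{x_n\}$ belongs to $\Omega$.

Fix $i$. For $E\in\bigcup_k\mathcal P_k$, the numbers $a_E-m_E$ and $b_E-m_E$ depend continuously on $x$. By (3.3) they vanish at $x=z$. These sets $E$, together with $\emptyset$, form a $\pi$-system that contains $S$ and generates $\Sigma$. Consequently
$$|z-x^*|=|T_iz-x^*|=\Big|\frac{z+T_iz}2-x^*\Big|\quad\text{a.e.}$$
The parallelogram law in $H$ now gives $T_iz=z$ almost everywhere.

**Step 4.** Assertion (i) holds.

Let $T_{i_0}$ be the compact mapping. At each step, independently and with probability $w_{i_0}\pi_0/3$, we have $i_n=i_0$, $k_n=0$ and $\theta_S=1$. So almost surely $x_{n+1}=T_{i_0}x_n$ for infinitely many $n$.

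As $\{x_n\}$ is bounded, it has a norm cluster point $z$, and $z\in\Omega$ by Step 3. By Step 1, $\|x_n-z\|$ has a limit, which must be $0$.

**Step 5.** In case (ii), estimate (3.1) holds.

For $E=\{j\}$, write $a,b,m$ for $a_E,b_E,m_E$. The parallelogram law gives
$$\tfrac12|x(j)-(T_ix)(j)|^2=a^2+b^2-2m^2=(a-m)^2+(b-m)^2+2m(a+b-2m).$$
If $\|x-x^*\|\le L$, then $m\le(a+b)/2\le L$. Summing over $j$, with $\mathcal P_k$ the partition into singletons, we get
$$\|x-T_ix\|_2^2\le2V_{i,k}(x)+4L\beta_i(x)\le18\Big(\frac19V_{i,k}(x)+\frac L3\beta_i(x)\Big).\tag{3.4}$$
By (3.2), the sum in (3.1) restricted to those $n$ with $D_n\le L$ has expectation at most $72LR$.

Take $L=2R/\eta$. By Markov's inequality, the restricted sum exceeds $288R^2/\eta^2$ with probability at most $\eta/2$. By Lemma 2.3, it differs from the full sum with probability at most $\eta/2$.

**Step 6.** In case (ii), every coordinatewise weak limit $z$ of a subsequence of $\{x_n\}$ belongs to $\Omega$.

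Pass to a further subsequence along which every $|x_n(j)-z(j)|$ converges, say to $\rho_j$. Each $C_j$ is weakly closed, so $z\in C$. Fix $i$ and put $y_n=T_ix_n$. By (3.3) and (3.4), $\|y_n-x_n\|_2\to0$. Hence Lemma 2.5 applies to both $\{x_n\}$ and $\{y_n\}$ along the subsequence, with the same $z$ and the same $\Psi$.

Evaluating at $x^*$ and subtracting, we obtain
$$\|x_n-z\|-\|y_n-z\|=\alpha_i(x_n)+o(1)\to0.$$
Evaluating at $T_iz$ and using nonexpansivity, we obtain
$$0\ge\|y_n-T_iz\|-\|x_n-z\|=\|y_n-T_iz\|-\|y_n-z\|+o(1)\to\Psi(T_iz).$$
Therefore $T_iz=z$.

**Step 7.** Assertion (ii) holds.

By a diagonal argument, every subsequence of $\{x_n\}$ has a coordinatewise weakly convergent subsequence. Suppose that $z\ne z'$ are two such limits. Both lie in $\Omega$, so Step 1 and Lemma 2.5 give
$$\lim_n\|x_n-z'\|>\lim_n\|x_n-z\|.$$
The reverse inequality holds by symmetry, a contradiction. □

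**Remark 3.2.** With the mappings (1.3), Theorem 3.1 applies to every consistent family (1.2) in these spaces. The compactness hypothesis in (i) holds as soon as one resolvent is compact.

In $\ell_1^d$ the convergence in (ii) is in norm. For $N$ mappings and $w_i=1/N$, (3.1) shows that with probability at least $1-\eta$, all but at most
$$288\,Nd\,\|x_1-x^*\|^2/(\eta\varepsilon)^2$$
of the iterates are $\varepsilon$-solutions in the $\ell_1$ norm. Each step uses one evaluation.

For the next theorem, a *method* is any rule that chooses, at step $n$, a query point $q_n$ and an output $x_n$. These are measurable functions of a random seed and of the exact values $T_1q_k,T_2q_k$ for $k<n$.

**Theorem 3.3.** *For every method there are nonexpansive $T_1,T_2:c_0\to c_0$ with $\Omega\ne\emptyset$ such that, with positive probability, $\{x_n\}$ does not converge coordinatewise to a point of $\Omega$.*

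*Proof.* Write the points of $c_0$ as $(s,y)$ with $s\in\mathbb R$ and $y=(y_0,y_1,\dots)$. A $1$-Lipschitz function $g$ defines nonexpansive mappings
$$T_1(s,y)=(0,y),\qquad T_2(s,y)=(g(y),y),\tag{3.5}$$
with $\Omega=\{0\}\times g^{-1}(0)$.

**Step 1.** We construct a class of functions $g$.

Put $r_l=5^{-l}$. A *chain* of sign $\pm1$ is a finite or infinite sequence
$$c_0=\pm e_0,\qquad c_l=c_{l-1}+4r_le_{k_l},\qquad k_l\ge1.$$
The closed balls $B_l$ with centre $c_l$ and radius $r_l$ are nested. Associate with the chain the $1$-Lipschitz function
$$y\mapsto\sum_{l\ge1}2^{-l}\min\{r_l,\operatorname{dist}(y,B_l)\},$$
where the minimum is read as $r_l$ when the chain has no term $c_l$. For a finite chain this function has no zero. For an infinite chain its only zero is $\lim_lc_l$, whose coordinate $y_0$ equals the sign of the chain.

For two chains of opposite signs, let $g$ be the minimum of their functions. Appending a term $c_l$ changes $g$ only in the open ball of radius $2r_l$ about $c_l$. These balls are disjoint for different choices of $k_l$.

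**Step 2.** We hide each new term from the method.

Let $\sigma\in\{\pm1\}^{\mathbb N}$, and let $g^0$ correspond to the chains $(e_0)$ and $(-e_0)$. Obtain $g^n$ from $g^{n-1}$ by appending a term to the chain of sign $\sigma_n$. Use the least $k_l$ for which the method, run on $g^{n-1}$, meets the corresponding open ball in its first $n$ queries with probability at most $2^{-n}$. Such an index exists, because these probabilities sum to at most $n$.

The functions $g^n$ converge pointwise to the function $g^\sigma$ of the two limiting chains. At least one of these chains is infinite, so $g^\sigma$ has a zero.

Use the same seed in all runs. Outside an event of probability at most $\sum_{m\ge n}2^{-m}=2^{1-n}$, the first $n$ queries, answers and outputs are the same for all $g^m$ with $m\ge n-1$. By pointwise convergence they are then the same for $g^\sigma$.

Let $P_n(\sigma)$ be the probability that the $n$th output for $g^\sigma$ has $y_0>0$. Since $g^{n-1}$ depends only on $\sigma_1,\dots,\sigma_{n-1}$,
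$$|P_n(\sigma)-P_n(\sigma')|\le2^{2-n}\quad\text{if }\sigma,\sigma'\text{ share their first }n-1\text{ terms}.\tag{3.6}$$

**Step 3.** The method fails for some $\sigma$.

Suppose that it succeeds almost surely for every $g^\sigma$. All solutions have $y_0=\pm1$, so $P_n(\sigma)$ converges for every $\sigma$. The limit is $1$ if $\sigma$ is eventually $+1$, and $0$ if $\sigma$ is eventually $-1$.

By (3.6), any finite sequence of signs can therefore be extended by a block of $+1$'s so that $P_n>\frac23$, for some arbitrarily large $n$, whatever signs follow. In the same way, a block of $-1$'s forces $P_n<\frac13$. Alternating such blocks produces a $\sigma$ for which $P_n(\sigma)$ diverges, a contradiction. □

We turn to the cube $K=[0,1]^d$. In the next theorem a conjunction of Boolean formulas, one for each mapping, takes the place of the $W$-mapping. The family need not have a common fixed point.

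**Theorem 3.4.** *Let $d\ge2$, $0<\varepsilon\le1$ and $\delta=\varepsilon/(144d^3)$. There is a deterministic algorithm which, given $\ell_1$-nonexpansive $T_1,\dots,T_N:K\to K$, either returns an $\varepsilon$-solution or correctly reports that no $\delta$-solution exists. It solves $O(Nd^3/\varepsilon)$ problems with a single nonexpansive mapping to residual $\delta$, and one 2-SAT instance with $O(Nd^3/\varepsilon)$ clauses.*

*In particular, one implementation runs in time polynomial in $N,d,1/\varepsilon$, and another uses $O(Nd^5\varepsilon^{-1}\log(d/\varepsilon))$ evaluations.*

*Proof.* Put $r_i(x)=\|x-T_ix\|_1$ and $m=\lceil4d/\varepsilon\rceil$. Divide $K$ into $m^d$ closed cells of side $1/m$.

**Step 1.** We encode cells by Boolean variables.

For $1\le j\le d$ and $1\le k<m$, introduce a variable stating that an unknown cell $Z$ lies in $\{x_j\ge k/m\}$. Its negation states that $Z$ lies in $\{x_j\le k/m\}$. We call these subsets of $K$ half-boxes. They form $2d$ nested families, one for each coordinate and direction.

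Impose the implications between consecutive members of each family. The assignments satisfying them correspond exactly to the cells.

**Step 2.** We generate clauses for each $T_i$.

To *test* a box $B$, reject it if it is empty. Otherwise compute $z\in B$ as in Lemma 2.7, and accept $B$ if and only if $r_i(z)\le3\delta$. An accepted box contains a point with $r_i\le3\delta$. By Lemma 2.7, a rejected box contains no point with $r_i\le\delta$.

Take two different families, ordered as $G_1\supset\dots\supset G_{m-1}$ and $G'_1\supset\dots\supset G'_{m-1}$. Start at $(a,b)=(1,m-1)$ and repeatedly test $G_a\cap G'_b$.

- If it is accepted, increase $a$ by one.
- If it is rejected, add the clause "$Z\not\subset G_a$ or $Z\not\subset G'_b$" and decrease $b$ by one.

Stop when $a=m$ or $b=0$. Doing this for every $i$ and every pair of families takes at most $4Nd^2m$ tests. Let $\Phi$ be the conjunction of all these clauses and the implications of Step 1.

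**Step 3.** A cell containing a $\delta$-solution satisfies $\Phi$.

A cell violating a clause of Step 2 lies in a box rejected for some $T_i$. Such a box contains no $\delta$-solution.

**Step 4.** Every point of a cell $Z$ satisfying $\Phi$ is an $\varepsilon$-solution.

Fix $i$, and suppose $Z\subset G_{a'}\cap G'_{b'}$ for two different families. The walk in Step 2 starts in the region $\{a\le a',\ b\ge b'\}$ and ends outside it. It cannot leave by a rejection, since then $b=b'$, $a\le a'$, and $Z$ would violate the new clause. So it leaves by an acceptance with $a=a'$ and $b\ge b'$. Hence $G_{a'}\cap G'_{b'}$ contains a point with $r_i\le3\delta$.

The cell $Z$ is the intersection of at least two and at most $2d$ half-boxes from different families. By Lemma 2.6, it contains a point with $r_i\le3(2d)^3\cdot3\delta=\varepsilon/2$. The function $r_i$ is $2$-Lipschitz and $Z$ has diameter $d/m\le\varepsilon/4$. Thus $r_i\le\varepsilon$ on $Z$.

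It remains to solve $\Phi$ by Lemma 2.9. The two implementations come from the two parts of Lemma 2.8. □

Any single-mapping solver that is polynomial in $d$ and $\log(1/\delta)$, such as those announced in [5, 18], gives running time $N\varepsilon^{-1}\operatorname{poly}(d,\log(N/\varepsilon))$. Our theorems do not depend on those preprints.

Let $Q_p=Q_p(N,d,\varepsilon)$ be the least $q$ for which some randomized algorithm, using at most $q$ evaluations, finds an $\varepsilon$-solution with probability at least $\frac12$ for every family of $N$ nonexpansive self-mappings of $K$ with $\Omega\ne\emptyset$. Both nonexpansivity and residuals refer to the $\ell_p$ norm.

**Theorem 3.5.** *Let $N,d\ge2$ and $0<\varepsilon\le\frac16$. Then*

*(i) $Q_p\le c_pNd^2\log(Nd/\varepsilon)$ for $1<p<\infty$;*

*(ii) $\dfrac1{8\varepsilon}-1\le Q_1\le cNd^5\varepsilon^{-1}\log(d/\varepsilon)$;*

*(iii) $\frac12\big(\lfloor1/(6\varepsilon)\rfloor+1\big)^{d-1}-1\le Q_\infty\le cNd\,\lceil1/\varepsilon\rceil^{d-1}\log(1/\varepsilon)$.*

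*Here $c$ is an absolute constant and $c_p$ depends only on $p$.*

*Proof.* The upper bound in (ii) follows from Theorem 3.4.

**Step 1.** Assertion (i) holds.

Apply Lemma 2.8(a), with an accuracy $\delta$ chosen below, to $\frac1N\sum_iT_i$, and let $x$ be the result. Take $x^*\in\Omega$. We may assume $\rho:=\|x-x^*\|_p>0$.

Let $e^*$ be a functional of norm one with $e^*(x-x^*)=\rho$. The numbers $e^*(T_ix-x^*)$ are at most $\rho$ and have mean at least $\rho-\delta$. Each is therefore at least $\rho-N\delta$.

The modulus of convexity of $\ell_p$ is at least $\kappa_pt^s$, where $s=\max\{p,2\}$ and $0<\kappa_p\le1$ [13]. Hence
$$\rho-\frac{N\delta}2\le\Big\|\frac{x+T_ix}2-x^*\Big\|_p\le\rho-\kappa_p\rho^{1-s}\|x-T_ix\|_p^s.$$
Since $\rho\le d$, the choice $\delta=\kappa_p\varepsilon^s/(Nd^{s-1})$ suffices.

**Step 2.** The lower bounds hold.

It is enough to use two mappings, repeated if $N>2$. We construct a reference pair, $M$ pairs with common fixed points, and disjoint sets $U_1,\dots,U_M$. The $k$th pair agrees with the reference pair outside $U_k$ and has all its $\varepsilon$-solutions in $U_k$.

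Given these, fix the seed and run the algorithm on the reference pair for at most $q$ evaluations. Its queries and its output, if any, meet at most $q+1$ of the sets $U_k$. On each of the other pairs it runs identically and fails. Averaging over the seed and over $k$ gives $(q+1)/M\ge\frac12$.

For $p=1$, let $t=t(x)$ be the projection of $(x_1+x_2)/2$ onto $[\frac14,\frac34]$, and put
$$T_\pm x=(t\pm g(t),\ t\mp g(t),\ 0,\dots,0),\qquad g(t)=\min\{\varepsilon,|t-t^*|\}.$$
These mappings send $K$ into $K$. They are nonexpansive because $|a+b|+|a-b|=2|a|$ for $|b|\le|a|$. For $t^*\in[\frac14,\frac34]$, both fix $(t^*,t^*,0,\dots,0)$. An $\varepsilon$-solution satisfies $4g(t)=\|T_+x-T_-x\|_1\le2\varepsilon$, so it lies in $\{x:|t(x)-t^*|<\varepsilon\}$. Take $g\equiv\varepsilon$ as the reference, and values of $t^*$ spaced $2\varepsilon$ apart. Then $M\ge1/(4\varepsilon)$.

For $p=\infty$, use (3.5) on $[0,1]\times[0,1]^{d-1}$ with $g(y)=\min\{3\varepsilon,\|y-y^*\|_\infty\}$. An $\varepsilon$-solution has $g(y)\le2\varepsilon$, so $\|y-y^*\|_\infty<3\varepsilon$. Take $g\equiv3\varepsilon$ as the reference, and $y^*\in(6\varepsilon\mathbb Z)^{d-1}\cap[0,1]^{d-1}$. Then $M=(\lfloor1/(6\varepsilon)\rfloor+1)^{d-1}$.

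**Step 3.** The upper bound in (iii) holds.

Let $m=\lceil1/\varepsilon\rceil$, and consider the centres of the $m^d$ cells of side $1/m$. Some centre $x^\circ$ is within $\varepsilon/2$ of a point $x^*\in\Omega$, and is thus an $\varepsilon$-solution.

Label each centre $x$ that is not an $\varepsilon$-solution by the first pair $(j,\sigma)$, $\sigma=\pm1$, such that $\sigma((T_ix)_j-x_j)>\varepsilon$ for some $i$. The ray $\{x-t\sigma e_j:t\ge0\}$ misses $x^\circ$. Indeed, $x^\circ=x-t\sigma e_j$ would give
$$\|T_ix-x^*\|_\infty>t+\varepsilon/2\ge\|x-x^*\|_\infty.$$

The algorithm repeatedly picks a surviving centre uniformly at random and evaluates all the mappings there. It stops if the centre is an $\varepsilon$-solution. Otherwise it deletes all centres on the corresponding ray. The point $x^\circ$ is never deleted.

Group together the centres that have the same label $(j,\sigma)$ and lie on the same line parallel to $e_j$. There are at most $2dm^{d-1}$ groups. Give a group with $s$ survivors the weight $h_s=\sum_{l=1}^s1/l$, with $h_0=0$.

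Conditionally on the pick falling in this group, its number of survivors becomes uniform on $\{0,\dots,s-1\}$. Its expected weight becomes $h_s-1$, and no other weight increases. The expected number of picks is therefore at most $1+2dm^{d-1}h_m$. Each pick costs $N$ evaluations, and Markov's inequality completes the proof. □

Our last result concerns the selection problem of [10] in its simplest form, the minimization over $\Omega$ of the distance from a given point.

**Theorem 3.6.** *Let $d\ge2$, $0<\varepsilon\le1$, and let $T_1,\dots,T_N:K\to K$ be $\ell_1$-nonexpansive with $\Omega\ne\emptyset$. Let $u\in K$ be rational, and let $\varphi(x)$ be $\|x-u\|_1$ or $\|x-u\|_2^2$. An $\varepsilon$-solution $x$ with*
$$\varphi(x)\le2\min_\Omega\varphi$$
*can be computed in time polynomial in $N,d,1/\varepsilon$. Under the Unique Games Conjecture, the same task with any constant $\rho<2$ in place of $2$ is NP-hard, already for $N=2$ and a fixed $\varepsilon$ depending on $\rho$.*

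*Proof.* **Step 1.** The factor $2$ is attained.

Use the cells and the formula $\Phi$ of Theorem 3.4, and fix a cell $Z_0$ containing $u$. Give a cell $Z$ the cost $\min_Z\varphi$. This cost is a sum over coordinates. Each summand vanishes at $Z_0$ and is nondecreasing as $Z$ moves away from $Z_0$ in that coordinate.

The cost is therefore a sum of fixed nonnegative weights, one for each variable on which $Z$ and $Z_0$ disagree. Every cell meeting $\Omega$ satisfies $\Phi$, so Lemma 2.9 yields a cell satisfying $\Phi$ with cost at most $2\min_\Omega\varphi$. The coordinatewise projection of $u$ onto this cell is the required point.

**Step 2.** A smaller factor is hard.

Given a graph on $n$ vertices, take coordinates $x_{vw}$ indexed by ordered pairs of vertices, and put $u=0$. Let $T_1$ replace each entry by the mean of its row. For each edge $\{v,w\}$, let $T_2$ replace $(a,b)=(x_{vw},x_{wv})$ by
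$$\big(1-(b-a)_+,\ 1-(a-b)_+\big)=(a,b)+(1-\max\{a,b\})(1,1),$$
and let it leave all other entries unchanged. The left side is an $\ell_1$-isometric function of $a-b$, so $T_2$ is nonexpansive. Clearly $T_1$ is nonexpansive too.

A minimum vertex cover, of size $\tau$, gives a common fixed point: fill its rows with $1$ and the others with $0$. Hence $\min_\Omega\varphi\le n\tau$.

Now let $x$ be an $\varepsilon$-solution with $\varepsilon<\frac12$. For every edge $\{v,w\}$, one of $x_{vw},x_{wv}$ is at least $1-\varepsilon/2$. Any two entries of the same row differ by at most $\varepsilon$. So the rows whose entries are all at least $1-2\varepsilon$ form a vertex cover, of size at most $\varphi(x)/(n(1-2\varepsilon)^2)$.

If $\varphi(x)\le\rho\min_\Omega\varphi$, this size is at most $\rho(1-2\varepsilon)^{-2}\tau$. For a small fixed $\varepsilon$, the factor is a constant below $2$. Khot and Regev [16] proved that approximating minimum vertex cover within such a factor is NP-hard under the Unique Games Conjecture. □

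## References

1. B. Aspvall, M.F. Plass, R.E. Tarjan, A linear-time algorithm for testing the truth of certain quantified Boolean formulas, Inform. Process. Lett. 8 (1979), 121-123.
2. S. Atsushiba, W. Takahashi, Strong convergence theorems for a finite family of nonexpansive mappings and applications, Indian J. Math. 41(3) (1999), 435-453.
3. K.A. Baker, A.F. Pixley, Polynomial interpolation and the Chinese remainder theorem for algebraic systems, Math. Z. 143 (1975), 165-174.
4. R.E. Bruck, Properties of fixed-point sets of nonexpansive mappings in Banach spaces, Trans. Amer. Math. Soc. 179 (1973), 251-262.
5. F. Chen, C. Daskalakis, Computing fixed points of $\ell_1$-contractions in polynomial time, arXiv:2612.23939, 2026.
6. X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, Proc. STOC 2024; arXiv:2403.19911.
7. P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6(1) (2005), 117-136.
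8. P.L. Combettes, J.-C. Pesquet, Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, SIAM J. Optim. 25 (2015), 1221-1248.
9. M.G. Crandall, L. Tartar, Some relations between nonexpansive and order preserving mappings, Proc. Amer. Math. Soc. 78 (1980), 385-390.
10. Q.-L. Dong, S. He, An iterative method for a finite family of variational inclusions, equilibrium problems and fixed point problems in Hilbert spaces, Adv. Model. Optim. 13(3) (2011).
11. T. Feder, Stable networks and product graphs, Mem. Amer. Math. Soc. 116 (1995), no. 555.
12. D. Gusfield, L. Pitt, A bounded approximation for the minimum cost 2-SAT problem, Algorithmica 8 (1992), 103-117.
13. O. Hanner, On the uniform convexity of $L^p$ and $l^p$, Ark. Mat. 3 (1956), 239-244.
14. S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, Proc. FOCS 2025.
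15. S. Ishikawa, Common fixed points and iteration of commuting nonexpansive mappings, Pacific J. Math. 80 (1979), 493-501.
16. S. Khot, O. Regev, Vertex cover might be hard to approximate to within $2-\varepsilon$, J. Comput. System Sci. 74 (2008), 335-349.
17. C.H. Papadimitriou, On selecting a satisfying truth assignment, Proc. FOCS 1991, 163-169.
18. Polynomial-time fixed-point computation in every fixed $\ell_p$ norm, arXiv:2612.20066, 2026.
19. T. Suzuki, Strong convergence theorems for infinite families of nonexpansive mappings in general Banach spaces, Fixed Point Theory Appl. 2005 (2005), 103-123.
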